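# AN EXACT TRADE-OFF BETWEEN SPARSITY AND RESIDUAL FOR DIMENSION-FREE COMPRESSED SENSING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a restricted isometry condition, Iterative Hard Thresholding comes within a constant factor of the smallest $K$-sparse residual, using a number of matrix-vector products that does not depend on the dimensions. We determine how small this factor can be for any algorithm of this kind. Let $\kappa$ bound the restricted condition number of $\Phi^T\Phi$, at an order that is a large enough multiple of $K$, and allow $\rho K$ non-zero elements, where $1\le\rho<\kappa$. The infimum of the attainable factors is $\sqrt{\kappa\rho}-\sqrt{(\kappa-1)(\rho-1)}$. The lower bound needs no complexity assumption and holds for all randomised algorithms that use at most $c\log K$ products. For $1<\rho<\kappa$, an additional $O(\log^3K)$ products suffice to beat it. We also find the exact limiting factor of Iterative Hard Thresholding itself, which is strictly larger.

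**Index Terms**— Compressed Sensing, Iterative Hard Thresholding, Lower Bounds, Sparse Approximation

## 1. INTRODUCTION

Given $\Phi\in\mathbb R^{M\times N}$ and an observation $y$, the best $K$-sparse fit has residual

$$E_K=\min_{\|x\|_0\le K}\|y-\Phi x\|, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. Blumensath and Davies [1] approach this problem with Iterative Hard Thresholding. With $H_J$ denoting the operator that keeps the $J$ entries of largest magnitude, $IHT_J$ is

$$x^{[0]}=0,\qquad x^{[n+1]}=H_J\big(x^{[n]}+\Phi^T(y-\Phi x^{[n]})\big). \tag{2}$$

Their main theorem, applied to a minimiser of (1), shows that $IHT_K$ reaches a residual of at most $7E_K$ under a restricted isometry condition. The matrix enters only through products with $\Phi$ and $\Phi^T$, and the number of products is governed by the signal to noise ratio alone.

We ask how far the factor 7 can be lowered, both for this algorithm and for any other with the same economy, and what is gained by returning more than $K$ elements. Section 2 fixes the model and section 3 reviews earlier work. The answers are stated in section 4 and proved in section 5.

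## 2. THEORETICAL PRELIMINARIES

### 2.1. Conditions on $\Phi$ and on the algorithms

We use the one-sided normalisation of [1]. The restricted isometry constant $\beta_R$ is the smallest number for which

$$(1-\beta_R)\|x\|^2\le\|\Phi x\|^2\le\|x\|^2 \tag{3}$$

holds for all $R$-sparse $x$. Writing $\beta_R\le\beta$ asserts both inequalities. Throughout, $\beta\in(0,1)$ and a rational $\rho\ge1$ are fixed, $\kappa=1/(1-\beta)$, and $K$ is such that $J=\rho K$ is an integer.

An algorithm knows $y$, the dimensions, $K$, $\rho$, $\beta$ and an upper bound $s$ on $\|y\|/E_K$. It learns about $\Phi$ through *products* $\Phi a$ or $\Phi^Ta$, for vectors $a$ of its choice. It may be adaptive and randomised, and its other computations are unrestricted. It *attains the factor $C$* if it returns a $J$-sparse $\hat x$ with $\|y-\Phi\hat x\|\le CE_K$. It is *dimension-free* if its number of products is bounded in terms of $s,\beta,\rho$ and $C$.

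### 2.2. The trade-off curve

For $1\le\rho<\kappa$ and $p\in[0,1]$, put

$$C_\star=\sqrt{\kappa\rho}-\sqrt{(\kappa-1)(\rho-1)},\qquad \omega=C_\star^{-2},$$

$$h(p)=\frac{\kappa p}{1+(\kappa-1)p},\qquad \varphi(p)=1-h(p)-\omega(1-\rho p)_+ .$$

**Lemma 1.** *We have*

$$C_\star^2=\sup_{0<p<1}\frac{1-\rho p}{1-h(p)}>1, \tag{4}$$

*so that $\varphi\ge0$ on $[0,1]$. If $\rho>1$, then $\varphi$ vanishes only at $1$ and at one point $p_\star\in(0,1/\rho)$.*

*Proof.* With $t=1-p$, the quotient equals

$$\kappa\rho+(\kappa-1)(\rho-1)-\kappa(\rho-1)/t-\rho(\kappa-1)t .$$

For $\rho=1$ its supremum is $\kappa$. For $\rho>1$ it has a unique maximum $C_\star^2$, at $t^2=\kappa(\rho-1)/(\rho(\kappa-1))\in(0,1)$. The quotient is 1 at $p=0$ and is not positive for $p\ge1/\rho$, which gives the remaining claims. $\square$

## 3. EARLIER GUARANTEES AND LOWER BOUNDS

### 3.1. Thresholding algorithms

The condition $\beta_{3K}<1/\sqrt{32}$ of [1] has been relaxed several times, see Zhao and Luo [2]. Two sharp results are close to ours.

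Liu and Barber [3] ask when the factor 1 is reached, for general objectives with restricted condition number $\kappa$. The threshold is $\rho=\kappa^2$ for $IHT_J$. It is $\rho=2\kappa-1$ for the best thresholding operator, when the thresholded iterate is itself the output.

Zhang [4] treats the low rank analogue when the target is an unconstrained minimiser. There, the sharp condition for convergence from every starting point with a suitable descent step is $\kappa<1+2\sqrt\rho$.

### 3.2. General algorithms

Axiotis and Sviridenko [5, 6] reach the factor 1, up to an additive error, with $\rho=O(\kappa)$. Lin, Mirrokni and Woodruff [7] rule out $\rho=O(\kappa^{1-\gamma})$ in polynomial time for every fixed $\gamma>0$, assuming a Small-Set Expansion hypothesis. These results concern the order of growth in $\kappa$. They do not determine the best factor for given $\kappa$ and $\rho$.

## 4. THE LIMIT OF DIMENSION-FREE ALGORITHMS

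### 4.1. Main Result

**Theorem 2.** *Let $1\le\rho<\kappa$ and $0<C<C_\star$. There are $c>0$ and $s$, depending only on $\beta,\rho,C$, with the following property. For every large $K$ there are a vector $y$ and a random square matrix $\Phi$, always satisfying $\beta_N\le\beta$ and $\|y\|\le sE_K$, on which every algorithm using at most $c\log K$ products fails to attain the factor $C$ with probability at least $0.99$.*

These matrices satisfy (3) at every order, so assuming a higher order cannot help.

The bound also holds for underdetermined systems. Replace $\Phi$ by $\mathrm{diag}(\Phi,\Phi')$, where $\Phi'$ is any fixed wide matrix with $\beta_R\le\beta$, and pad $y$ with zeros. The new matrix has $\beta_R\le\beta$, and the added coordinates cannot lower any residual.

### 4.2. Comparison to Iterative Hard Thresholding

Define

$$C_{IHT}=\frac{\kappa+1}{2\sqrt\rho-\kappa+1},$$

with $C_{IHT}=\infty$ if the denominator is not positive.

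**Theorem 3.** *Let $1\le\rho\le\kappa^2$. If $\beta_{2J}\le\beta$ and $C_{IHT}<\infty$, the iterates (2) satisfy*

$$\lim_{n\to\infty}\|y-\Phi x^{[n]}\|\le C_{IHT}E_K .$$

*Conversely, for each $C<C_{IHT}$ and every large $K$, there are $y$ and a square $\Phi$ with $\beta_N\le\beta$ such that $\|y-\Phi x^{[n]}\|$ is constant for $n\ge1$ and exceeds $CE_K$.*

This formula joins the two thresholds of section 3.1. It equals 1 at $\rho=\kappa^2$ and diverges at $\kappa=1+2\sqrt\rho$. For $\rho<\kappa$ we have $C_{IHT}\ge\kappa/\sqrt\rho>\sqrt\kappa\ge C_\star$. Some values follow, the first row being the setting of [1].

| $\beta$ | $\rho$ | $C_{IHT}$ | $C_\star$ |
|---|---|---|---|
| $1/\sqrt{32}$ | 1 | 1.241 | 1.102 |
| $1/\sqrt{32}$ | 1.1 | 1.176 | 1.009 |
| $2/3$ | 1 | $\infty$ | 1.732 |

### 4.3. Optimality of Main Result

We first show that $C_\star$ cannot be raised. Let $1\le\rho<\kappa$ and choose an integer

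$$L\ge\frac{\kappa-\omega\rho}{1-\omega}K. \tag{5}$$

Then $L\ge J$. For a vector $u$ and a level $\theta>0$, define

$$p_i=\min\Big\{1,\frac{(|u_i|/\theta-1)_+}{\kappa-1}\Big\},\qquad \Psi(u)_i=h(p_i)u_i .$$

We take the smallest $\theta$ that satisfies $\sum_ip_i\le K$ and is at least the $(L+1)$-th largest magnitude in $u$, which is read as zero if $N\le L$. If $u$ is $K$-sparse, we instead set $\Psi(u)=u$. In both cases $\Psi(u)$ is $L$-sparse.

The map $\Psi$ is the firm thresholding of Gao and Bruce [9] at a data dependent level, and the $p_i$ play the role of the weights in the Boolean relaxation [10]. The iteration keeps its state separate from its output:

$$z^{[0]}=0,\quad u^{[n]}=z^{[n]}+\Phi^T(y-\Phi z^{[n]}),\quad z^{[n+1]}=\Psi(u^{[n]}),\quad x^{[n+1]}=H_J(u^{[n]}). \tag{6}$$

**Theorem 4.** *Let $1\le\rho<\kappa$, let $L$ satisfy (5), and let $\beta_{2L}\le\beta$. Then (6) satisfies*

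$$\min_{1\le j\le n}\|y-\Phi x^{[j]}\|^2\le C_\star^2\Big[E_K^2+(\kappa-1)\|y\|^2\min\Big\{\frac1n,\Big(\frac{\beta_{2L}}{\beta}\Big)^n\Big\}\Big].$$

Since $C_\star$ is continuous in $\beta$, running (6) with a slightly enlarged $\beta$ attains any factor $C>C_\star$ with $O(\log 2s)$ products. This requires (3) at an order proportional to $K$ but above the $3K$ of [1]. For $\rho=1$, condition (5) reads $L\ge(\kappa+1)K$.

Secondly, for $\rho>1$ the number of products in theorem 2 is right up to the power of the logarithm.

**Theorem 5.** *Let $1<\rho<\kappa$. There are $C<C_\star$ and an integer $t$, depending only on $\beta$ and $\rho$, and a randomised algorithm using $O(\log 2s+\log^32K)$ products, which attains the factor $C$ with probability at least $0.99$ whenever $\beta_{tK}\le\beta$.*

Apart from products, this algorithm needs only sorting, sampling and vector operations. For $1<\rho<\kappa$, therefore, no dimension-free algorithm is optimal among efficient ones.

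## 5. PROOFS OF THE RESULTS

We use the following notation.

- $f(x)=\|y-\Phi x\|^2$, $w$ is a minimiser in (1), and $F=f(w)=E_K^2$.
- $m(x)=\|x\|^2-\|\Phi x\|^2$.
- $x_T$ equals $x$ on $T$ and zero elsewhere, and $\circ$ is the entrywise product.
- For a current point $z$, we write $u=z+\Phi^T(y-\Phi z)$ and $f_0=\|y\|^2+m(z)$.

On vectors supported on a fixed set of $R$ indices, (3) makes $m$ a positive semidefinite form with $m(x)\le\beta_R\|x\|^2$. Expanding the squares gives

$$f(x)=f_0-2\langle u,x\rangle+\|x\|^2-m(x-z), \tag{7}$$

$$f(u_T)=f_0-\|u_T\|^2-m(u_T-z). \tag{8}$$

### 5.1. Preliminary lemmata

The first lemma hides a direction from algorithms that use few products. Its proof is the truncated likelihood argument of Simchowitz, El Alaoui and Recht [8], applied to a two-valued direction.

**Lemma 6.** *Fix $p,\epsilon,\lambda\in(0,1)$. Let $S$ contain each of $N$ indices independently with probability $p$. Let $W$ be symmetric and independent of $S$, with independent centred Gaussian entries of variance $1/N$ above the diagonal and $2/N$ on it. Put*

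$$v=\frac{\mathbf 1_S-p\mathbf 1}{\sqrt{Np(1-p)}},\qquad \Phi=(1-4\epsilon)I-\lambda vv^T+\epsilon W. \tag{9}$$

*There is $c>0$ such that, uniformly over algorithms that output $\hat x$ after $n\le c\log N$ products,*

$$\Pr\big(\|v\|^2\le2,\ |\langle v,\hat x\rangle|>N^{-1/8}\|\hat x\|\big)\to0\qquad(N\to\infty).$$

*Proof.* Condition on the random choices of the algorithm. By linearity we may take the queries $a_1,\dots,a_n$ to be orthonormal. Let $a_{n+1}$ be a unit vector of which $\hat x$ is a multiple, and let $P_j$ project onto the orthogonal complement of $a_1,\dots,a_{j-1}$.

As $\Phi$ is symmetric, the new information in the $j$-th answer is

$$P_jWa_j-(\lambda/\epsilon)\langle v,a_j\rangle P_jv .$$

The law of $W$ is rotation invariant, with independent entries on and above the diagonal in any orthonormal basis. By induction, given $v$ and the earlier answers, $P_jWP_j$ is again such a matrix on the range of $P_j$. The new information is therefore Gaussian, with mean $-(\lambda/\epsilon)\langle v,a_j\rangle P_jv$ and covariance $(P_j+a_ja_j^T)/N$.

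Let $\Pr_0$ be the law obtained by drawing $v$ but setting $\lambda=0$. Let $\ell_j$ be the conditional likelihood ratio of the $j$-th answer with respect to $\Pr_0$. If $\|v\|^2\le2$, the formula for shifted Gaussians gives

$$\mathbb E_0[\ell_j^2\mid v,\text{ earlier answers}]\le\exp(AN\langle v,a_j\rangle^2),\qquad A=2/\epsilon^2 .$$

Under $\Pr_0$ the $a_j$ are independent of $v$, so Hoeffding's inequality gives

$$\Pr\nolimits_0(\langle v,a_j\rangle^2>\tau)\le2e^{-bN\tau},\qquad b=2p(1-p).$$

Set $\tau_j=(1+2A/b)^jN^{-1/2}$, so that $A\sum_{j\le k}\tau_j\le b\tau_{k+1}/2$. Let $\mathcal E_k$ be the event that $\|v\|^2\le2$ and $\langle v,a_j\rangle^2\le\tau_j$ for all $j\le k$. This event is determined by $v$ and the first $k-1$ answers. Conditioning successively,

$$\mathbb E_0[(\ell_1\cdots\ell_k)^2\mathbf 1_{\mathcal E_k}]\le e^{bN\tau_{k+1}/2}.$$

The Cauchy–Schwarz inequality now gives, for $0\le k\le n$,

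$$\Pr(\mathcal E_k\setminus\mathcal E_{k+1})\le\big(e^{bN\tau_{k+1}/2}\cdot2e^{-bN\tau_{k+1}}\big)^{1/2}\le\sqrt2\,e^{-b\sqrt N/4}.$$

Sum over $k$, and choose $c$ so that $\tau_{n+1}\le N^{-1/4}$ for large $N$. $\square$

The second lemma describes one step of (6). We keep all remainder terms, because theorem 5 uses them.

**Lemma 7.** *Assume the hypotheses of theorem 4. Let $z$ be $L$-sparse and $z^+=\Psi(u)$. Let $\Gamma$ index the $\min(L,N)$ largest magnitudes in $u$, and put $r=f_0-\|u_\Gamma\|^2$. Then $r\ge0$, and the following hold.*

*(a) If $u$ is $K$-sparse, then $f(H_Ju)\le r$ and $F=r+\|w-z^+\|^2-m(w-z)$.*

*(b) Otherwise, let $S\supseteq\operatorname{supp}w$ have $K$ elements. Put $d_i=\operatorname{sgn}(u_i)(\mathbf 1_S(i)-p_i)$, with $\operatorname{sgn}0=1$, and $q_i^0=\min(1,\rho p_i)$. Call $q\in\mathbb R^\Gamma$ admissible if $q_i^0\le q_i\le1$ and $\sum q_i\le J$; in particular $q^0$ is admissible. For admissible $q$,*

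$$f(H_Ju)\le U(q):=r+\sum_{i\in\Gamma}(1-q_i)u_i^2,$$

$$F-\omega U(q)=\Delta(q)+\sum_iR_i+\beta\|w-z^+\|^2-m(w-z), \tag{10}$$

*where*

$$\Delta(q)=(1-\omega)r+\sum_{i\in\Gamma}\big[\varphi(p_i)+\omega(q_i-q_i^0)\big]u_i^2-\kappa\theta^2\Big(K-\sum_ip_i\Big).$$

*Here $R_i\ge(w_i-z_i^+-\kappa\theta d_i)^2/(2\kappa)$. Moreover, $R_i\ge3\theta^2/4$ if $i\in S$ and $|u_i|\le\theta/2$.*

*(c) If in case (b) $\sum p_i<K$, then some admissible $q$ satisfies*

$$\Delta(q)\ge(1-\omega)r+\theta^2\big[(1-\omega)L+\omega J-\kappa K\big]\ge0 .$$

*Proof.* By (8), $r\ge f(u_\Gamma)\ge0$ and $f(H_Ju)\le f_0-\|H_Ju\|^2$. Part (a) now follows from (7). The first claim of (b) follows from $\sum q_iu_i^2\le\|H_Ju\|^2$.

Define

$$R_i=w_i^2-2u_iw_i-\beta(w_i-z_i^+)^2+h(p_i)u_i^2+\kappa\theta^2(\mathbf 1_S(i)-p_i).$$

Since $p_i=0$ outside $\Gamma$, summing over $i$ and using (7) at $x=w$ gives (10). To bound $R_i$, scale and change signs so that $\theta=1$ and $u_i\ge0$. Direct substitution gives:

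| range | $z_i^+$ | $\kappa R_i$ for $i\in S$ | $\kappa R_i$ for $i\notin S$ |
|---|---|---|---|
| $u_i\le1$ | $0$ | $(w_i-\kappa u_i)^2+\kappa^2(1-u_i^2)$ | $0$ |
| $1<u_i<\kappa$ | $\kappa p_i$ | $(w_i-\kappa)^2$ | $0$ |
| $u_i\ge\kappa$ | $u_i$ | $(w_i-u_i)^2$ | $u_i^2-\kappa^2$ |

In the first two rows, $w_i-z_i^+-\kappa d_i$ equals $w_i-\kappa$ on $S$ and $0$ off $S$. In the last row it equals $w_i-u_i$ on $S$ and $\kappa-u_i$ off $S$. The bounds follow, using in the first row

$$(w_i-\kappa)^2\le2(w_i-\kappa u_i)^2+2\kappa^2(1-u_i)^2 .$$

In (c), minimality forces $\theta$ to equal the $(L+1)$-th largest magnitude. Hence $|\Gamma|=L$ and $|u_i|\ge\theta$ on $\Gamma$. Take an admissible $q$ with $\sum q_i=J$. The brackets in $\Delta(q)$ are non-negative and sum to $(1-\omega)L+\omega J-\sum h(p_i)$. Now use $h(p)\le\kappa p$ and (5). $\square$

The third lemma finds a bounded vector on which a quadratic form is large. It combines the matrix multiplicative weights method of Arora and Kale [11] with clipped Gaussian rounding as in [12].

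**Lemma 8.** *Let $0\preceq Q\preceq I$ be a $k\times k$ matrix, and suppose $\delta_0^TQ\delta_0\ge bk$ for some $\delta_0\in[-1,1]^k$ and a known $b>0$. With $O(\log^32k)$ products with $Q$ one can find $\delta\in[-1,1]^k$ such that $\delta^TQ\delta\ge b'k$ with probability at least $b'$. Here $b'>0$ and the implied constant depend only on $b$.*

*Proof.* Put $\nu=b/32$, $n=\lceil8\ln(2k)/(b\nu)\rceil$ and $Y_1=0$. In round $j\le n$, the matrix $Y_j$ will be a multiple of $Q$ plus a known diagonal matrix, with norm at most $2\nu n=O(\log2k)$. On this range a Taylor polynomial $\pi$ of $e^{x/2}$, of degree $O(\log2k)$, satisfies $e^x/2\le\pi(x)^2\le2e^x$.

In round $j$, draw $O(\log2k)$ samples of $\xi=\pi(Y_j)g$, with $g$ standard Gaussian. Let $\sigma_i$ be the empirical mean of $\xi_i^2$, and put $\sigma=\sum\sigma_i$. By the chi-squared tail bound, with probability at least $1/2$ every $\sigma_i$ in every round is within a factor 2 of $\mathbb E\xi_i^2$. We assume this event. Set

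$$D_j=\{i:\sigma_i>4\sigma/(bk)\},\qquad G_j=Q-2\operatorname{diag}(\mathbf 1_{D_j}),\qquad Y_{j+1}=Y_j+\nu G_j .$$

Since $|D_j|\le bk/4$, we have $\delta_0^TG_j\delta_0\ge bk/2$. The largest eigenvalue of $Y_{n+1}$ is thus at least $\nu bn/2$.

Let $X_j=e^{Y_j}/\operatorname{tr}e^{Y_j}$. The Golden–Thompson inequality and $\|G_j\|\le2$ give

$$\operatorname{tr}e^{Y_{j+1}}\le\operatorname{tr}(e^{Y_j}e^{\nu G_j})\le\operatorname{tr}e^{Y_j}\cdot\exp\big(\nu\operatorname{tr}(G_jX_j)+4\nu^2\big).$$

Multiplying over $j$ shows that some round has $\operatorname{tr}(G_jX_j)\ge b/4$. Let $P$ set the coordinates in $D_j$ to zero. Then $G_j\preceq2PQP$, so in that round $\operatorname{tr}(PQPX_j)\ge b/8$.

In each round, also draw a fresh $\xi$ and put $\zeta=\sqrt{k/\sigma}\,P\xi$. Its entries have variance at most $8/b$. In the round just found, $\sigma\le4\operatorname{tr}e^{Y_j}$ gives $\mathbb E\,\zeta^TQ\zeta\ge bk/64$.

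Let $\bar\zeta$ be $\zeta$ clipped to $[-\Lambda,\Lambda]$. For a large constant $\Lambda$,

$$\mathbb E\|\zeta-\bar\zeta\|^2\le\sum_i\mathbb E\zeta_i^4/\Lambda^2\le bk/256 .$$

By the triangle inequality, $\delta=\bar\zeta/\Lambda$ has $\mathbb E\,\delta^TQ\delta\ge bk/(256\Lambda^2)$. Since $\delta^TQ\delta\le k$ always, half this value is reached with constant probability. Return the best of the $n$ candidates. $\square$

### 5.2. Proof of the lower bound in theorem 2

As in [7], the target is a constant vector and a hidden set has an indicator that is cheap to use. Here the set is hidden by lemma 6.

By (4), choose $p\in(0,1/\rho)$ with $1-\rho p>C^2(1-h(p))$. Let $\alpha=\sqrt{1-\beta}$ and let $\epsilon$ be small. Use (9) with

$$N=\lfloor K/(p+\epsilon)\rfloor,\qquad\lambda=1-\alpha-8\epsilon,\qquad y=\mathbf 1 .$$

With probability tending to one,

$$\|W\|\le3,\qquad\big|\|v\|^2-1\big|\le\epsilon,\qquad|\langle v,\mathbf 1\rangle|\le\epsilon\sqrt N,\qquad|S|\le K .$$

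The first bound is the standard norm estimate for Gaussian matrices, and the others follow from the law of large numbers. We condition on this event, which changes all probabilities by $o(1)$.

The eigenvalues of $\Phi$ then lie between $1-7\epsilon-\lambda(1+\epsilon)\ge\alpha$ and 1, so $\beta_N\le\beta$. Also,

$$\|\Phi\mathbf 1-\mathbf 1\|=O(\epsilon)\sqrt N,\qquad\|\Phi v-\alpha v\|=O(\epsilon).$$

Every $K$-sparse $x$ has $\|\mathbf 1-x\|^2\ge N-K$. Hence $E_K\ge\alpha\sqrt{N-K}-O(\epsilon)\sqrt N$, and $\|y\|/E_K$ is bounded by a constant $s$.

For $\mu=h(p)/p$, the $K$-sparse vector $\mu\mathbf 1_S=\mu p\mathbf 1+\mu\sqrt{Np(1-p)}\,v$ gives

$$E_K^2\le N\big[(1-\mu p)^2+\alpha^2\mu^2p(1-p)+O(\epsilon)\big]=N\big[1-h(p)+O(\epsilon)\big]. \tag{11}$$

On the other hand, lemma 6 shows that with probability tending to one the output obeys $\|\Phi\hat x-\hat x\|\le8\epsilon\|\hat x\|$. If $\hat x$ is $J$-sparse, then $\|\mathbf 1-\hat x\|^2\ge N-J$, and so

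$$\|y-\Phi\hat x\|\ge(1-8\epsilon)\|\mathbf 1-\hat x\|-8\epsilon\sqrt N\ge\sqrt N\big[\sqrt{1-\rho p}-O(\epsilon)\big]. \tag{12}$$

For small $\epsilon$ and large $K$, (11) and (12) give $\|y-\Phi\hat x\|>CE_K$. $\square$

### 5.3. Proof of theorem 3

*Upper bound.* Let $z=x^{[n]}$, let $T$ be the set retained in computing it, and put $g=\Phi^T(y-\Phi z)$. By (7) and (8),

$$f(x^{[n]})-f(x^{[n+1]})\ge\|g_T\|^2+\big(\|H_Ju\|^2-\|u_T\|^2\big).$$

Thus $f(x^{[n]})$ decreases, both terms on the right tend to zero, and the iterates are bounded by (3). Pass to a convergent subsequence with constant $T$. Its limit $z$ satisfies $g_T=0$ and $|g_j|\le|z_i|$ for all $i\in T$ and $j\notin T$.

Let $S=\operatorname{supp}w$ and $\gamma=\|g_{S\setminus T}\|$. If $\gamma=0$, then $z$ minimises $f$ on $S\cup T$, and we are done because $C_{IHT}\ge1$. Otherwise, $|T\setminus S|\ge\rho|S\setminus T|$ gives $\|z_{T\setminus S}\|\ge\sqrt\rho\,\gamma$.

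Let $e_1,e_2$ be the unit vectors along $g_{S\setminus T}$ and $z_{T\setminus S}$. Let $A$ be the inverse Gram matrix of the columns in $S\cup T$, and put $A_{ij}=e_i^TAe_j$ and $t=|A_{12}|$. The spectrum of $A$ lies in $[1,\kappa]$. Testing on $e_1\pm e_2$ gives

$$t\le(\kappa-1)/2,\qquad\sqrt{A_{11}A_{22}}\le\kappa-t .$$

The least squares solution on $S\cup T$ is $\bar x=z+\gamma Ae_1$. Since $\langle w,e_2\rangle=0$,

$$f(z)=f(\bar x)+\gamma^2A_{11},\qquad f(w)\ge f(\bar x)+\frac{\langle\bar x,e_2\rangle^2}{A_{22}}\ge f(\bar x)+\frac{\gamma^2(\sqrt\rho-t)^2}{A_{22}} .$$

Therefore $\sqrt{f(z)}\le\frac{\kappa-t}{\sqrt\rho-t}E_K$. As $\kappa\ge\sqrt\rho$, the factor is non-decreasing in $t$, and at $t=(\kappa-1)/2$ it equals $C_{IHT}$.

*Example.* Choose $\sigma>\max\{\sqrt\rho,(\kappa-1)/2\}$ with $(\kappa+1)/(2\sigma-\kappa+1)>C$. Split the coordinates into blocks of sizes $1$, $K-1$ and $J-1$, with normalised indicators $e_0,e_1,e_2$. For $\Lambda>1$, put

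$$\gamma=\sqrt{J-1}/\sigma,\qquad z=\Lambda e_0+\sigma\gamma e_2 .$$

Let $v$ be the unit vector along $e_1-e_2+(\sigma\gamma/\Lambda)e_0$, which is orthogonal to $z$. Define

$$\Phi=(I-\beta vv^T)^{1/2},\qquad y=z+\gamma\Phi^{-1}e_1 .$$

Since $\Phi z=z$, the vector to be thresholded is $z+\gamma e_1$ both at $0$ and at $z$. For large $K$ the entries of $\gamma e_1$ are below 1, while the $J$ non-zero entries of $z$ are at least 1. Hence $x^{[n]}=z$ for all $n\ge1$.

The residual at $z$ is $\gamma\Phi^{-1}e_1$. The residual at the $K$-sparse vector $\Lambda e_0+\mu e_1$ is $\gamma\Phi^{-1}e_1+\Phi(\sigma\gamma e_2-\mu e_1)$. As $\Lambda\to\infty$, the matrix $A=\Phi^{-2}$ converges to one that preserves $\operatorname{span}(e_1,e_2)$ and has

$$A_{11}=A_{22}=(\kappa+1)/2,\qquad A_{12}=-(\kappa-1)/2 .$$

The limiting squared residuals are $\gamma^2A_{11}$ and, for the best $\mu$, $\gamma^2(\sigma+A_{12})^2/A_{22}$. The ratio of the residual norms thus tends to $(\kappa+1)/(2\sigma-\kappa+1)>C$. $\square$

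### 5.4. Proof of theorem 4

In every case, lemma 7 gives

$$\omega f(x^{[j+1]})-F\le\beta_{2L}\|w-z^{[j]}\|^2-\beta\|w-z^{[j+1]}\|^2 .$$

Here we use $q=q^0$ if $\sum p_i=K$, and part (c) if $\sum p_i<K$.

We telescope as in [3]. Let $\tau=\beta_{2L}/\beta\le1$. If $\tau=0$, the step $j=0$ proves the claim. Otherwise multiply by $\tau^{-j-1}$ and sum over $0\le j<n$ to get

$$\Big(\omega\min_{1\le j\le n}f(x^{[j]})-F\Big)\sum_{j=1}^n\tau^{-j}\le\beta\|w\|^2 .$$

The sum is at least $\max(n,\tau^{-n})$. As $\Phi w$ is an orthogonal projection of $y$, we have $\beta\|w\|^2\le\beta\kappa\|y\|^2=(\kappa-1)\|y\|^2$. $\square$

### 5.5. Proof of theorem 5

We show that (10) can be nearly tight only if many entries of $u$ are almost tied and $m$ is large on a bounded vector supported on them. Such a vector can then be used to break the ties profitably.

Put

$$\gamma_0=\tfrac12\min\{p_\star,1/\rho-p_\star\},\qquad\gamma=\frac{\sqrt\beta\,\gamma_0}{2\kappa},\qquad L=\Big\lceil K\max\Big\{\frac{\kappa+1}{1-\omega},\,1+\frac1{\gamma_0}\Big\}\Big\rceil .$$

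Let $\eta>0$ be small. In steps 1 to 4, implied constants depend on $\beta$ and $\rho$ but not on $\eta$.

*The algorithm.* First use theorem 4, with an enlarged $\beta$ and $O(\log2s)$ products, to find a $J$-sparse $x^\circ$ with $f(x^\circ)=O(F)$. We take $t$ large enough for this run and for $2L\le tK$.

Restart (6) from $z^{[0]}=x^\circ$, with the original $\beta$ and the above $L$, for $O(1/\eta)$ steps. At each step record $H_Ju$. If $u$ is not $K$-sparse and $A=\{i:|p_i-p_\star|\le\gamma\}$ is non-empty, also do the following.

1. Let $\Pi$ subtract the mean from vectors in $\mathbb R^A$. Apply the procedure of lemma 8, with $b=\beta\gamma_0^2/(16\kappa^2)$, to the form $\delta^TQ\delta=m(u\circ\Pi\delta)/(\kappa\theta)^2$.
2. Choose a random sign and put $q=q^0\pm(\gamma_0/2)\Pi\delta$.
3. Draw $T\subseteq\Gamma$ with $\Pr(i\in T)=q_i$ and $|T|\le J$, and record $u_T$.

Repeat items 1 to 3 a constant number of times. At the end, return the recorded vector with the smallest residual.

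These operations are well defined. On $A$ we have $\theta\le|u_i|\le\kappa\theta$, and both $p_i$ and $q_i^0$ lie in $[\gamma_0,1-\gamma_0]$. Hence $0\preceq Q\preceq I$, $q\in[0,1]^\Gamma$ and $\sum q_i\le J$. To draw $T$, lay intervals of lengths $q_i$ end to end and select those hit by a uniformly shifted copy of the integers. A product with $Q$ costs one product with each of $\Phi$ and $\Phi^T$, and $|A|\le L$, so the total number of products is as claimed.

*Step 1: a nearly tight iteration.* By (3), $m(w-x^\circ)=O(F)$. Since $m(w-z^{[j]})\ge0$ throughout, some step has $m(w-z)-m(w-z^+)\le\eta F$. Fix that step. We may assume

$$\omega f(H_Ju)>(1-\eta)F,$$

since otherwise the factor $\sqrt{1-\eta}\,C_\star$ has been attained.

If $u$ were $K$-sparse, lemma 7(a) would give $\omega r>(1-\eta)F$ and $r\le(1+\eta)F$, which is impossible for small $\eta$. So lemma 7(b) applies. Rescale $y$ so that $\theta=1$. For every admissible $q$, (10) gives

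$$\Delta(q)+\sum_iR_i+\big[\beta\|w-z^+\|^2-m(w-z^+)\big]\le(1+\eta)F-\omega U(q)\le2\eta F. \tag{13}$$

Suppose $\sum p_i<K$. The $q$ of lemma 7(c) then has $\Delta(q)\ge(1-\omega)r+K$. Since $q_i=1$ whenever $|u_i|\ge\kappa$, it also has $U(q)\le r+\kappa^2L$. Thus $U(q)=O(\Delta(q))=O(\eta F)$, contradicting $\omega U(q)>(1-\eta)F$.

Hence $\sum p_i=K$, all terms on the left of (13) are non-negative, and

$$(1-\eta)F\le\omega U(q^0)\le(1+\eta)F. \tag{14}$$

*Step 2: $d$ is almost supported on $A$.* Let $B=\{i:p_i\ge1/\rho\}$. By lemma 1, $\varphi(p_i)$ is bounded away from zero outside $A\cup B$. So (13) gives

$$r+\sum_{i\in\Gamma\setminus(A\cup B)}u_i^2=O(\eta F). \tag{15}$$

As $q^0=1$ on $B$, (14) and (15) imply $|A|=\Theta(F)$. Also $|A|\le K/\gamma_0$, so $F=O(K)$.

Consider the unused budget $V=J-\sum q_i^0=\sum_B(\rho p_i-1)$. Spending $\min(V,\gamma_0|A|)$ of it on $A$ gives an admissible $q$ with $\Delta(q)\ge\omega\min(V,\gamma_0|A|)$. By (13), $V=O(\eta F)$.

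Likewise, (13) gives $\sum_B\varphi(p_i)=O(\eta F)$. The function $\varphi(p)+\rho p-1$ is continuous and positive on $[1/\rho,1]$, so $|B|=O(\eta F)$.

With (15), this shows that only $O(\eta F)$ indices of $\Gamma\setminus A$ have $|u_i|\ge1/2$. For small $\eta$, these and $A$ together number fewer than $K+K/\gamma_0\le L$. Consequently no index outside $\Gamma$ has $|u_i|\ge1/2$.

By lemma 7(b) and (13), only $O(\eta F)$ indices of $S$ have $|u_i|<1/2$. Now $d_i\ne0$ requires $i\in S$ or $|u_i|>1$. Hence $d$ has $O(\eta F)$ non-zero entries outside $A$, each of magnitude at most 1.

*Step 3: the hypothesis of lemma 8 holds.* By (13),

$$\|w-z^+-\kappa d\|^2=O(\eta F),\qquad m(w-z^+)\ge\beta\|w-z^+\|^2-2\eta F .$$

On $S\cup\Gamma$, the function $\sqrt m$ is a seminorm bounded by $\|\cdot\|$. Since $|d_i|\ge\gamma_0$ on $A$, it follows that

$$\sqrt{m(d)}\ge\sqrt\beta\,\gamma_0\sqrt{|A|}-O(\sqrt{\eta F}).$$

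Let $\delta_0\in[-1,1]^A$ be the restriction of $\mathbf 1_S-p$ to $A$. The entries of $\mathbf 1_S-p$ sum to zero, so by step 2 those of $\delta_0$ sum to $O(\eta F)$ in magnitude. Therefore $\|\Pi\delta_0-\delta_0\|=O(\eta\sqrt F)$.

On $A$, $|u_i|$ is within $\kappa\gamma$ of $\bar u=1+(\kappa-1)p_\star\ge1$. Thus

$$\|u\circ\Pi\delta_0-\bar ud\|\le\kappa\gamma\sqrt{|A|}+O(\sqrt{\eta F}).$$

By the choice of $\gamma$, for small $\eta$ we get $\sqrt{m(u\circ\Pi\delta_0)}\ge\sqrt\beta\,\gamma_0\sqrt{|A|}/4$. This is $\delta_0^TQ\delta_0\ge b|A|$.

*Step 4: the gain.* With probability at least $b'$, lemma 8 returns $\delta$ with $m(u\circ\Pi\delta)\ge b'|A|$. Condition on such a $\delta$. The form $m$ is positive semidefinite on $\Gamma\cup\operatorname{supp}z$. Apply (8), then Jensen's inequality over $T$, and then the parallelogram law over the sign:

$$\mathbb Ef(u_T)\le U(q^0)-\mathbb E\,m(q\circ u-z)\le U(q^0)-\frac{\gamma_0^2}{4}m(u\circ\Pi\delta).$$

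By (14) and $|A|=\Theta(F)$, the right side is at most $(1+\eta-c_1)F/\omega$, where $c_1>0$ does not depend on $\eta$.

Fix $\eta\le c_1/3$, small enough for the earlier steps. Markov's inequality gives $\omega f(u_T)\le(1-\eta)F$ with probability at least $\eta$. So $O(1/(b'\eta))$ repetitions succeed with probability at least $0.99$, and the theorem holds with $C=\sqrt{1-\eta}\,C_\star$. $\square$

## 6. CONCLUSIONS

At $\beta=1/\sqrt{32}$ and with $K$-sparse output, the residual factor 7 implied by [1] falls in the limit to $(2-\beta)/(2-3\beta)\approx1.241$ for Iterative Hard Thresholding, and no further. No dimension-free algorithm can go below $1/\sqrt{1-\beta}\approx1.102$.

For $1\le\rho<\kappa$, the limit for dimension-free algorithms is $C_\star$. Firm thresholding approaches it when (3) holds at a large enough order proportional to $K$. For $1<\rho<\kappa$, the barrier survives $c\log K$ products but not $O(\log^3K)$.

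We have not determined the best factor for general polynomial time algorithms, nor the best dimension-free factor when (3) is known only at order $3K$.
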